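\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vmu}{{\bm\mu}}
\newcommand{\vlambda}{{\bm\lambda}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vm}{{\bm m}}
\newcommand{\ihat}{\hat\imath}

\title{A Short Proof of the Sample Complexity of\\ Pure Exploration with Multiple Correct Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Degenne and Koolen found the asymptotic sample complexity of bandit identification when several answers may be correct, and showed that Sticky Track-and-Stop attains it. We give short, self-contained proofs of both results. For the lower bound we condition on the returned answer before choosing an alternative model. This removes the minimax theorem and the sub-Gaussian assumption, and yields an inequality valid at every confidence level. For the upper bound we count the rounds in which the confidence region fails and add up the information gained in the others. No continuity of the oracle weights is needed.
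\end{abstract}

\section{Introduction}

A learner in a \emph{pure exploration} problem samples $K$ unknown distributions until it can answer a question about their means $\vmu$, with error probability at most $\delta$. Many natural questions, such as asking for a nearly best arm, have more than one acceptable answer. \citet{DK19} proved that the optimal expected number of samples is then asymptotically $\log(1/\delta)/D(\vmu)$, where $D(\vmu)$ is the best rate at which evidence can be collected for the easiest correct answer. Their result has two halves: a lower bound for all algorithms (their Theorem~1), and the matching sample complexity of Sticky Track-and-Stop (their Theorem~11).

With a single correct answer, the lower bound takes a few lines: one chooses the alternative model that is hardest to detect with the learner's expected numbers of pulls. With several, the learner may aim for different answers on different runs, and the expected counts blend allocations that serve different purposes. Degenne and Koolen overcome this with a mixture of alternatives that is hard for all allocations at once. They obtain it from Sion's minimax theorem and a bound on the support size, and combine it with a truncated horizon and a martingale tail bound. Their upper bound rests on upper hemicontinuity of the optimal allocations, derived from two versions of Berge's theorem.

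\paragraph{Our contribution}
We show that the single-answer argument works once expected counts are replaced by \emph{expected counts given the returned answer}. Conditioning biases the observations, but the bias costs no more than $O(\sqrt{\ex[\tau]})$ additional pulls, where $\tau$ is the stopping time. The proof uses Jensen's inequality and a variance computation. Its conclusion is stronger than the original one, since it holds for each $\delta$ and without sub-Gaussianity.

We then analyse Sticky Track-and-Stop, with its sampling rule unchanged and for an arbitrary, possibly unbounded, set of models. The stopping time is bounded on every sample path in terms of one integrable random variable, the number of bad rounds. We never show that the sampling proportions converge, and use no set-valued analysis. Beyond basic facts on exponential families and martingales, everything is proved here, including the tracking and deviation inequalities that the original proof imports.

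One auxiliary statement needs a correction. The stopping threshold of \citet[Theorem~10]{DK19} guarantees error $\delta^{1-o(1)}$, but not always $\delta$ (Section~\ref{sec:threshold}). Adding a $\log\log(1/\delta)$ term restores error $\delta$. We prove the sample complexity limit for both thresholds.

\paragraph{Related work}
The single-answer lower bound, Track-and-Stop and C-tracking are due to \citet{GK16}. Applying Jensen's inequality to a likelihood ratio conditionally on the decision goes back to \citet{Wald47}. It is also a step in the transportation lemma of \citet{KCG16}, where one alternative serves for all decisions. Our change is to let the alternative depend on the decision and on the corresponding conditional counts. For overlapping hypotheses, \citet{GK21} use tail bounds on the likelihood ratio instead. \citet{PBC25b} extend the asymptotic lower bound to infinite answer sets, for sub-Gaussian arms with bounded means. \citet{LC26} also split according to the returned answer, for one particular problem and without the sharp constant. \citet{DS26} treat general arm distributions with a single correct answer.

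For the upper bound, the closest work is that of \citet{PBC25a}, who build on \citet{DKM19} to give finite-confidence guarantees for Track-and-Stop and its sticky version. We borrow their idea of summing the information gained in each round. They assume sub-Gaussian arms and bounded means, and use the hemicontinuity theorem of \citet{DK19}. We need none of these, but our upper bound is only asymptotic. The reason why the selected answer sticks is the one given by \citet{DK19}. Our deviation inequality is a variant of that of \citet{MCP14}; for sharper ones see \citet{KK21}.

\section{Notations}

The arms belong to an exponential family with densities $e^{\theta x-b(\theta)}$, whose means range over an open interval $\mathcal O$. The member with mean $\mu$ has density $p_\mu$ and natural parameter $\theta(\mu)$. The KL divergence $d(\mu,\lambda)$ is continuous on $\mathcal O^2$, positive off the diagonal and convex in $\mu$, and it grows when either argument moves away from the other. To cover empirical means outside $\mathcal O$, we extend it to all $x\in\R$ by the usual formula $d(x,\lambda)=\sup_s\{sx-\log\ex_\lambda e^{sX}\}$, which is still nondecreasing as $x$ moves away from $\lambda$.

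A problem consists of a set of models $\mathcal M\subseteq\mathcal O^K$, a finite set of answers $\mathcal I$, and a set $i^*(\vmu)\subseteq \mathcal I$ of correct answers for each $\vmu\in\mathcal M$. Let $\neg i=\{\vlambda\in\mathcal M: i\notin i^*(\vlambda)\}$. We assume that no $\neg i$ is empty. Otherwise some answer is always correct, $D(\vmu)=\infty$ below, and the results are trivial.

\paragraph{Algorithms and confidence.}
In round $t$ an algorithm, possibly randomised, pulls an arm $A_t$ and observes $X_t$. After $t$ rounds, $N_t$ is the vector of counts and $\hat\vmu_t$ that of empirical means. At a stopping time $\tau$ the algorithm returns $\ihat\in\mathcal I$. It has \emph{error at most $\delta$} if $\pr_\vlambda(\tau<\infty,\ \ihat\notin i^*(\vlambda))\le\delta$ for all $\vlambda\in\mathcal M$. It is \emph{$\delta$-correct} if it has the stronger property that $\pr_\vlambda(\tau<\infty,\ \ihat\in i^*(\vlambda))\ge1-\delta$ for all $\vlambda\in\mathcal M$.

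\paragraph{Divergences.}
Let $\triangle_K$ be the simplex. For $\vw\in[0,\infty)^K$, with $0\cdot\infty=0$, set
\begin{align*}
D(\vw,\vmu,\vlambda)&=\sum_k w_k\,d(\mu_k,\lambda_k), &
D(\vw,\vmu,\neg i)&=\inf_{\vlambda\in\neg i}D(\vw,\vmu,\vlambda),\\
D(\vmu,\neg i)&=\sup_{\vw\in\triangle_K}D(\vw,\vmu,\neg i), &
D(\vmu)&=\max_{i\in\mathcal I}D(\vmu,\neg i).
\end{align*}
The maximisers in the second line form the sets of \emph{oracle weights} $\vw^*(\vmu,\neg i)$ and of \emph{oracle answers} $i_F(\vmu)$. Incorrect answers have $D(\vmu,\neg i)=0$, so the last maximum may be restricted to $i^*(\vmu)$. Note that $D(\vmu)<\infty$. We read $1/0$ as $\infty$.

From now on we fix $\vmu\in\mathcal M$. Let $\sigma^2$ be the largest variance of its arms, and choose $r>0$ so small that $\mu_k\pm r\in\mathcal O$ and $d(\mu_k\pm r,\mu_k)\le1$ for all $k$.

\section{Lower Bound}

\begin{theorem}\label{thm:lower}
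If an algorithm has error at most $\delta$ and $\ex_\vmu[\tau]<\infty$, then
\begin{equation}\label{eq:lower}
\log\frac1{|\mathcal I|\,\delta}~\le~D(\vmu)\,\ex_\vmu[\tau]+\bigl(1+D(\vmu)\bigr)\frac{\sigma}{r}\sqrt{K\,\ex_\vmu[\tau]}\,.
\end{equation}
Consequently, every family of $\delta$-correct algorithms satisfies
\[
\liminf_{\delta\to0}\frac{\ex_\vmu[\tau_\delta]}{\log(1/\delta)}~\ge~\frac1{D(\vmu)}\,.
\]
\end{theorem}

The log-likelihood ratio of one observation is affine in $x$ and has mean $d(\mu,\lambda)$ under $p_\mu$, so
\begin{equation}\label{eq:llr}
\log\frac{p_\mu(x)}{p_\lambda(x)}~=~d(\mu,\lambda)+(x-\mu)\bigl(\theta(\mu)-\theta(\lambda)\bigr).
\end{equation}
Integrating against $p_m$, for any $m\in\mathcal O$, gives the three-point identity
\begin{equation}\label{eq:three}
d(m,\lambda)-d(m,\mu)~=~d(\mu,\lambda)+(m-\mu)\bigl(\theta(\mu)-\theta(\lambda)\bigr).
\end{equation}
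It follows that the slope in \eqref{eq:llr} is controlled by the divergence. This is what lets us handle unbounded sets of alternatives, here and in the upper bound.

\begin{lemma}\label{lem:slope}
For every arm $k$ and every $\lambda\in\mathcal O$, we have $r\,|\theta(\mu_k)-\theta(\lambda)|\le1+d(\mu_k,\lambda)$.
\end{lemma}
\begin{proof}
In \eqref{eq:three} take $\mu=\mu_k$ and $m=\mu_k\pm r$, with the sign that makes the last term nonpositive. The left-hand side is at least $-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All expectations are under $\vmu$. Define
\[
R_k=\frac1r\,\Bigl|\sum_{t\le\tau}\ind\{A_t=k\}(X_t-\mu_k)\Bigr|,\qquad R=\sum_kR_k .
\]
For each $k$ the terms $\ind\{t\le\tau,A_t=k\}(X_t-\mu_k)$ are martingale differences, hence orthogonal. So $\sum_k\ex[R_k^2]\le(\sigma/r)^2\,\ex[\tau]$, and by Cauchy--Schwarz
\begin{equation}\label{eq:noise}
\ex[R]~\le~\frac\sigma r\sqrt{K\,\ex[\tau]}\,.
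\end{equation}
Let $L_\vlambda$ be the log-likelihood ratio of $\vmu$ against $\vlambda$ at time $\tau$. Summing \eqref{eq:llr} over the rounds and applying Lemma~\ref{lem:slope}, we see that the noise acts like $R_k$ extra pulls of arm $k$:
\begin{equation}\label{eq:pulls}
L_\vlambda~\le~\sum_k(N_{\tau,k}+R_k)\,d(\mu_k,\lambda_k)+R .
\end{equation}

Now fix an answer $i$ with $q_i=\pr_\vmu(\ihat=i)>0$, and write $\ex_i$ for expectation given $\ihat=i$. For every $\vlambda\in\neg i$, a change of measure and Jensen's inequality give
\[
\delta~\ge~\pr_\vlambda(\tau<\infty,\ \ihat=i)~=~q_i\,\ex_i\bigl[e^{-L_\vlambda}\bigr]~\ge~q_i\,e^{-\ex_i[L_\vlambda]} .
\]
With \eqref{eq:pulls}, this becomes
\[
\log\frac{q_i}\delta~\le~\sum_k\ex_i[N_{\tau,k}+R_k]\,d(\mu_k,\lambda_k)+\ex_i[R].
\]
The weights $\ex_i[N_{\tau,k}+R_k]$ are nonnegative, do not depend on $\vlambda$, and sum to $\ex_i[\tau+R]$. Taking the infimum over $\vlambda\in\neg i$ and using the definition of $D(\vmu)$, we get
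\[
\log\frac{q_i}\delta~\le~D(\vmu)\,\ex_i[\tau+R]+\ex_i[R].
\]
Multiply by $q_i$ and sum over $i$. Then \eqref{eq:lower} follows from $\sum_iq_i\log q_i\ge-\log|\mathcal I|$ and \eqref{eq:noise}.

Finally, suppose that $\ex[\tau_\delta]\le T\log(1/\delta)$ along a sequence $\delta\to0$, with $T<\infty$. Dividing \eqref{eq:lower} by $\log(1/\delta)$ gives $1\le D(\vmu)\,T$ in the limit.
\end{proof}

\begin{remark}\label{rem:zero}
If $D(\vmu)=0$, then $\vmu$ is a limit of points $\vlambda\in\neg i$ for each $i$ (take uniform weights). Fatou's lemma in the change of measure then gives $\pr_\vmu(\tau<\infty)\le|\mathcal I|\delta$. So $\delta$-correct algorithms can exist for all $\delta$ only if $D>0$ on $\mathcal M$.
\end{remark}

\section{Properties of the Divergence}

The upper bound uses two properties of $g_i(\vw)=D(\vw,\vmu,\neg i)$. The first is immediate. As an infimum of linear functions with nonnegative coefficients, $g_i$ is nonnegative, nondecreasing, positively homogeneous and \emph{superadditive}:
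\[
g_i(\vu+\vw)~\ge~g_i(\vu)+g_i(\vw).
\]
The second is stability under small changes of the weights and the means.

\begin{lemma}\label{lem:cont}
For every $\varepsilon>0$ there is $\xi\in(0,r/2)$ such that, for all $i\in\mathcal I$, all $\vu,\vw\in\triangle_K$ with $\|\vu-\vw\|_\infty\le\xi$ and all $\vm$ with $\|\vm-\vmu\|_\infty\le\xi$,
\[
|D(\vw,\vm,\neg i)-g_i(\vu)|\le\varepsilon
\qquad\text{and}\qquad
|D(\vm,\neg i)-D(\vmu,\neg i)|\le\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $\eta=2\xi/r<1$. By convexity, $d(m_k,\mu_k)\le\xi/r$. So \eqref{eq:three} and Lemma~\ref{lem:slope} give, for all $\lambda\in\mathcal O$,
\[
(1-\eta)\,d(\mu_k,\lambda)-\eta~\le~d(m_k,\lambda)~\le~(1+\eta)\,d(\mu_k,\lambda)+\eta .
\]
Averaging with weights $\vw$ and taking infima over $\neg i$ yields $|D(\vw,\vm,\neg i)-g_i(\vw)|\le\eta(1+D(\vmu))$.

Next, $g_i$ is upper semicontinuous, being an infimum of linear functions. It is also lower semicontinuous: for $a\in(0,1)$, every $\vu\in\triangle_K$ close enough to $\vw$ satisfies $\vu\ge a\vw$ coordinatewise, and so $g_i(\vu)\ge a\,g_i(\vw)$. Hence each $g_i$ is uniformly continuous on $\triangle_K$, and the first claim holds for small $\xi$. For the second, take $\vu=\vw$ and the supremum over $\vw$.
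\end{proof}

The continuity argument for $g_i$ applies at any mean vector in $\mathcal O^K$, so oracle weights exist there.

\section{An Optimal Algorithm}

\subsection{Sticky Track-and-Stop}

We recall the algorithm of \citet{DK19}. Fix a total order on $\mathcal I$ and constants $C>0$ and $\kappa\in[0,2K]$. Put
\[
f(t)=Ct^{10},\qquad
\beta(t,\delta)=\log\frac{Ct^2}{\delta}+\kappa\log\log\frac e\delta,\qquad
\gamma_t=\frac1{2\sqrt{K^2+t}}\,.
\]
Their threshold is the case $\kappa=0$. For $t=0,1,2,\dots$, having made $t$ observations, the algorithm proceeds as follows.
\begin{enumerate}
\item If $t\ge1$ and some answer $i$ has $D(N_t,\hat\vmu_t,\vlambda)>\beta(t,\delta)$ for all $\vlambda\in\neg i$, stop and return it.
\item Form $\mathcal C_t=\{\vlambda\in\mathcal M: D(N_t,\hat\vmu_t,\vlambda)\le\log f(t)\}$. Let $i_t$ be the least element of $\bigcup_{\vlambda\in\mathcal C_t}i_F(\vlambda)$.
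\item Choose $\vw_t\in\vw^*(\hat\vmu_t,\neg i_t)$. If $\mathcal C_t$ is empty or $\hat\vmu_t\notin\mathcal O^K$, any $\vw_t\in\triangle_K$ is allowed.
\item (C-tracking.) Let $\vu_t$ be an $\ell_\infty$-projection of $\vw_t$ onto $\triangle_K\cap[\gamma_t,1]^K$, and let $U_{t+1}=\vu_0+\dots+\vu_t$. Pull $A_{t+1}\in\argmin_k\,(N_{t,k}-U_{t+1,k})$.
\end{enumerate}
In the analysis we let steps 2--4 run forever, so that all quantities are defined after $\tau_\delta$ too. We use two standard tools, both proved in Appendix~\ref{app:tools}.

\begin{lemma}[Tracking]\label{lem:track}
For all $t\ge1$, we have $\|\vu_t-\vw_t\|_\infty\le K\gamma_t$ and $\|N_t-U_t\|_\infty\le K$. In particular $N_{t,k}\ge t\gamma_t-K$ for all $k$.
\end{lemma}

\begin{lemma}[Deviations]\label{lem:dev}
For any sampling rule, any $t\ge1$ and any $x>1$,
\[
\pr_\vmu\bigl(D(N_t,\hat\vmu_t,\vmu)>x\bigr)~\le~\bigl(2x^2\log(et)\bigr)^K e^{2-x}.
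\]
\end{lemma}

\begin{theorem}\label{thm:error}
There is $c=c(C,K)$ such that, for $\delta<\min(1,C/e)$, Sticky Track-and-Stop has error at most $c\,\delta\,(\log(e/\delta))^{2K-\kappa}$. If $\kappa=2K$ and $C$ is large enough in terms of $K$, it has error at most $\delta$ for every $\delta\in(0,1)$.
\end{theorem}
\begin{proof}
A wrong answer at time $t$ under $\vmu$ requires $D(N_t,\hat\vmu_t,\vmu)>\beta(t,\delta)$. We have $1<\beta(t,\delta)\le h_t\log(e/\delta)$, where $h_t=|\log(Ct^2)|+2K+1$. Summing Lemma~\ref{lem:dev} over $t$ gives the first claim, with
\[
c~=~\frac{e^2}C\sum_{t\ge1}\frac{\bigl(2h_t^2\log(et)\bigr)^K}{t^2}\,.
\]
The second follows because $c\to0$ as $C\to\infty$.
\end{proof}

\subsection{Sample Complexity}

\begin{theorem}\label{thm:upper}
For all $C>0$, $\kappa\in[0,2K]$ and $\vmu\in\mathcal M$, Sticky Track-and-Stop satisfies
\[
\lim_{\delta\to0}\frac{\ex_\vmu[\tau_\delta]}{\log(1/\delta)}~=~\frac1{D(\vmu)}\,.
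\]
If $D(\vmu)>0$, then $\ex_\vmu[\tau_\delta]<\infty$ for every $\delta\in(0,1)$.
\end{theorem}

In particular, for $\kappa=2K$ and large $C$ the algorithm is $\delta$-correct whenever $D>0$ on $\mathcal M$, which is necessary by Remark~\ref{rem:zero}.

\begin{proof}
By Theorem~\ref{thm:error} the error is at most $\delta^{1-o(1)}$, so \eqref{eq:lower} shows that the lower limit is at least $1/D(\vmu)$. It remains to bound $\ex_\vmu[\tau_\delta]$ from above when $D^*=D(\vmu)$ is positive.

Let $i=\min i_F(\vmu)$. Take $\varepsilon\in(0,D^*/4)$ so small that $D(\vmu,\neg j)<D^*-2\varepsilon$ for all $j\notin i_F(\vmu)$, and take $\xi$ from Lemma~\ref{lem:cont}.

\smallskip\noindent\textbf{Good rounds.}
There is a deterministic $t_0\ge1$ such that, for $t\ge t_0$,
\begin{equation}\label{eq:local}
\vmu\in\mathcal C_t\quad\Longrightarrow\quad
\|\hat\vmu_t-\vmu\|_\infty\le\xi\ \text{ and }\ \|\vlambda-\vmu\|_\infty\le\xi\ \text{ for all }\vlambda\in\mathcal C_t .
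\end{equation}
Indeed, by Lemma~\ref{lem:track}, for large $t$ every $\vlambda\in\mathcal C_t$ has $d(\hat\mu_{t,k},\lambda_k)\le\log f(t)/(t\gamma_t-K)$, which tends to $0$. Eventually this bound is below all the numbers $d(\mu_k\pm\xi/2,\mu_k)$ and $d(\mu_k\pm\xi/2,\mu_k\pm\xi)$. If $\vmu\in\mathcal C_t$, monotonicity of $d$ then gives first $|\hat\mu_{t,k}-\mu_k|\le\xi/2$, and next $|\lambda_k-\mu_k|\le\xi$.

Enlarge $t_0$ so that $K\gamma_t\le\xi$, $K/t\le\xi$, $2\log t\le\varepsilon t$ and $\log f(t)>1$ for all $t\ge t_0$. Call $t$ \emph{good} if $t\ge t_0$ and $\vmu\in\mathcal C_t$, and let $B$ be the number of $t\ge0$ that are not good. By Lemma~\ref{lem:dev},
\[
\ex_\vmu[B]~\le~t_0+\sum_{t\ge t_0}\frac{e^2\bigl(2(\log f(t))^2\log(et)\bigr)^K}{f(t)}~<~\infty ,
\]
and this bound does not depend on $\delta$.

\smallskip\noindent\textbf{Each good round is nearly optimal.}
Let $t$ be good. For $\vlambda\in\mathcal C_t$ and $j\notin i_F(\vmu)$, \eqref{eq:local} and Lemma~\ref{lem:cont} give $D(\vlambda,\neg j)<D^*-\varepsilon\le D(\vlambda,\neg i)$. Thus $i_F(\vlambda)\subseteq i_F(\vmu)$. Since $\vmu$ itself lies in $\mathcal C_t$, the union in step~2 equals $i_F(\vmu)$, and $i_t=i$. By Lemmas~\ref{lem:cont} and~\ref{lem:track},
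\begin{equation}\label{eq:gain}
g_i(\vu_t)~\ge~D(\vw_t,\hat\vmu_t,\neg i)-\varepsilon~=~D(\hat\vmu_t,\neg i)-\varepsilon~\ge~D^*-2\varepsilon .
\end{equation}

\smallskip\noindent\textbf{Adding up the rounds.}
Let $t<\tau_\delta$ be good. We use in turn that the algorithm has not stopped, Lemma~\ref{lem:cont} for the weights $N_t/t$ and $U_t/t$, superadditivity, and \eqref{eq:gain} together with $g_i\ge0$:
\[
\beta(t,\delta)~\ge~D(N_t,\hat\vmu_t,\neg i)~\ge~g_i(U_t)-\varepsilon t~\ge~\sum_{s<t}g_i(\vu_s)-\varepsilon t~\ge~(t-B)(D^*-2\varepsilon)-\varepsilon t .
\]
As $\beta(t,\delta)\le\beta(1,\delta)+\varepsilon t$, this gives $t(D^*-4\varepsilon)\le\beta(1,\delta)+BD^*$. Counting the good and the other times in $\{t\ge0:t<\tau_\delta\}$, we conclude that
\[
\tau_\delta~\le~B+\frac{|\beta(1,\delta)|+BD^*}{D^*-4\varepsilon}\,.
\]
The right-hand side has finite expectation. Since $\beta(1,\delta)\sim\log(1/\delta)$, the upper limit of $\ex_\vmu[\tau_\delta]/\log(1/\delta)$ is at most $1/(D^*-4\varepsilon)$. Let $\varepsilon\to0$.
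\end{proof}

\section{The Original Threshold Can Exceed the Error Budget}\label{sec:threshold}

This section is not used in the proofs above. It explains why we introduced $\kappa$: when $\kappa=0$ and $K\ge3$, no constant $C$ gives error at most $\delta$ for all $\delta$ on all problems.

Take Gaussian arms with unit variance, $\mathcal M=\R^K$ and two answers. The answer ``nonzero'' is correct when $\vlambda\ne\bm0$, and the answer ``small'' is correct when $\|\vlambda\|_2\le1$. Then $D>0$ everywhere. By Lemma~\ref{lem:track} there is a deterministic time $n$ by which all arms have been pulled. Let
\[
Z~=~D(N_n,\hat\vmu_n,\bm0)~=~\tfrac12\sum_kN_{n,k}\hat\mu_{n,k}^2~\le~\tfrac12\sum_{t\le n}X_t^2 .
\]
The sampling rule does not involve $\delta$, so neither does the law of $Z$.

Every point is within Euclidean distance $1$ of $\neg\text{small}$, so $D(N_t,\hat\vmu_t,\neg\text{small})\le t/2$. Hence for small $\delta$ the answer ``small'' cannot be returned by time $n$, and under $\bm0$ the event $Z>\log(Cn^2/\delta)$ forces an error. Error at most $\delta$ for all small $\delta$ would therefore imply $\pr_{\bm0}(Z>y)=O(e^{-y})$, and so, as $x\to\infty$,
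\[
\ex_{\bm0}\bigl[e^Z\ind\{Z\le x\}\bigr]~\le~1+\int_0^xe^y\,\pr_{\bm0}(Z>y)\,\mathrm dy~=~O(x).
\]
On the other hand, the likelihood ratio of $\vlambda$ against $\bm0$ at time $n$ is $\exp\bigl(Z-\frac12\sum_kN_{n,k}(\lambda_k-\hat\mu_{n,k})^2\bigr)$. Integrating over $\vlambda$ and using $N_{n,k}\ge1$ gives
\[
\int_{\R^K}\pr_\vlambda(Z\le x)\,\mathrm d\vlambda~\le~(2\pi)^{K/2}\,\ex_{\bm0}\bigl[e^Z\ind\{Z\le x\}\bigr].
\]
By Markov's inequality the integrand is at least $1/2$ when $1+\|\vlambda\|_2^2\le x/n$. So the integral grows at least like $x^{K/2}$, a contradiction for $K\ge3$.

\section{Conclusion}

The lower bound for multiple answers follows from the classical change of measure, applied separately to each answer. The optimality of Sticky Track-and-Stop follows from superadditivity and a count of the bad rounds. Our arguments leave two quantitative questions unanswered.
\begin{itemize}
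\item Inequality~\eqref{eq:lower} allows a saving of order $\sqrt{\log(1/\delta)}$ samples relative to the leading term. We have not tried to find the best coefficient for a given instance.
\item The time $t_0$ depends on the modulus of continuity of $g_i$, which we obtain from compactness. Explicit bounds like those of \citet{PBC25a} would require estimating it for unbounded sets of models.
\end{itemize}

\appendix

\section{Tracking and Deviation Proofs}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:track}}

The argument is that of \citet{GK16}. The vector with coordinates $(1-K\gamma_t)w_{t,k}+\gamma_t$ is a candidate for the projection, so $\|\vu_t-\vw_t\|_\infty\le K\gamma_t$.

The coordinates of $N_t-U_{t+1}$ sum to $-1$. The coordinate of the pulled arm is therefore negative before the pull, and below $1$ after it. For the other arms, $N_{t+1,k}-U_{t+1,k}\le N_{t,k}-U_{t,k}$. By induction from $N_0=U_0=0$, all coordinates of $N_t-U_t$ are at most $1$. They sum to $0$, so they are also at least $-K$. Finally, $U_{t,k}\ge t\gamma_t$ because $\gamma_t$ decreases. \qed

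\subsection{Proof of Lemma~\ref{lem:dev}}

We apply the usual geometric peeling to each arm, and then use independence. Draw in advance an infinite i.i.d.\ sequence for each arm, and let the $n$-th pull of an arm reveal its $n$-th entry. Let $\bar X_{k,n}$ be the mean of the first $n$ entries of arm $k$. The variables $Y_k=\max_{1\le n\le t}n\,d(\bar X_{k,n},\mu_k)$ are independent, and $D(N_t,\hat\vmu_t,\vmu)\le\sum_kY_k$.

We recall the maximal form of Chernoff's bound: for real $m,y>0$,
\begin{equation}\label{eq:chernoff}
\pr_\vmu\bigl(\exists n\ge m:\ d(\bar X_{k,n},\mu_k)>y\bigr)~\le~2e^{-my}.
\end{equation}
To see this, let $\psi(s)=\log\ex_{\mu_k}e^{sX}$, and take $z>\mu_k$ and $s\ge0$ with $sz\ge\psi(s)$. If $\bar X_{k,n}\ge z$ for some $n\ge m$, then the mean-one martingale $e^{n(s\bar X_{k,n}-\psi(s))}$ reaches $e^{m(sz-\psi(s))}$. By the maximal inequality for nonnegative martingales, optimised over $s$, this has probability at most $e^{-m\,d(z,\mu_k)}$. Let $z$ decrease through the half-line $\{z>\mu_k:d(z,\mu_k)>y\}$, and treat $z<\mu_k$ in the same way.

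Now put $a=1-1/x$. The integers $1,\dots,t$ are covered by at most $J=x\log(et)$ intervals $[m,m/a)$, because $\log(1/a)\ge1/x$. For $n$ in such an interval, $n\,d(\bar X_{k,n},\mu_k)>y$ implies $d(\bar X_{k,n},\mu_k)>ay/m$. So \eqref{eq:chernoff} gives $\pr_\vmu(Y_k>y)\le2Je^{-ay}$, and
\[
\ex_\vmu\bigl[e^{a^2Y_k}\bigr]~=~1+\int_0^\infty a^2e^{a^2y}\,\pr_\vmu(Y_k>y)\,\mathrm dy~\le~1+\frac{2Ja}{1-a}~\le~2Jx .
\]
By independence and Markov's inequality, $\pr_\vmu(\sum_kY_k>x)\le(2Jx)^Ke^{-a^2x}$. The lemma follows since $a^2x\ge x-2$. \qed

\end{document}
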